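# Entrywise Conditioning of Symmetric Eigenproblems

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenvectors are often read one entry at a time, so one would like to run and stop an eigensolver according to its $\ell_{2\to\infty}$ error. Existing deterministic guarantees depend on the $\ell_{2\to\infty}$ separation, which in general is only known to be within a factor $\sqrt n$ of the eigengap. We bound this factor in terms of one eigenvalue ratio. Let $A$ be any real symmetric $n\times n$ matrix with $\lambda_r>\lambda_{r+1}$, let $\nu$ be Gershgorin's upper bound on its spectrum, and put $\rho=(\nu-\lambda_r)/(\nu-\lambda_{r+1})$. For $r=o(\log n)$, the eigengap exceeds the separation by a factor of at most
$$n^{(1-\sqrt{1-\rho})/2+o(1)},$$
with no incoherence assumption. The exponent is optimal for every fixed $r\ge2$ and $0<\rho<1$, even for doubly stochastic matrices. For arbitrary $r$ the factor is $O(n^{C\rho}\log n)$, where $C$ is a large absolute constant. These bounds give a deterministic stopping criterion that needs only the iterate, its residual, $\nu$ and an upper bound on $\lambda_{r+1}$. For positive semidefinite matrices we also bound the entrywise error of subspace iteration, with the optimal exponent when the entries are nonnegative and $r=o(\log n)$.

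## 1 Introduction & Background

Ranking, graph partitioning and spectral clustering all make a decision about each data point from one row of an eigenvector matrix [17]. The natural error measure for these tasks is the largest row norm, $\|\cdot\|_{2\to\infty}$, and its perturbation theory is well developed [1, 3, 5]. Much less is known about the error that an iterative eigensolver leaves in this norm.

Charisopoulos, Benson and Damle [4] gave a deterministic analysis of that error, which rests on two hypotheses. Write $A=V\Lambda V^\top+V_\perp\Lambda_\perp V_\perp^\top$, where $V$ holds the $r$ leading eigenvectors. Their main convergence bound for subspace iteration assumes that
$$\|V_\perp\Lambda_\perp^tV_\perp^\top\|_\infty\le C\lambda_{r+1}^t\|V_\perp V_\perp^\top\|_\infty\quad\text{for all }t,\tag{1}$$
with $C$ small. Their stopping criterion involves the $\ell_{2\to\infty}$ *separation* of Damle and Sun [5], which in practice they assume to be comparable to the eigengap. Both results also contain the factor $\|V_\perp V_\perp^\top\|_\infty$, which they bound through incoherence. Their experiments on graphs show substantial savings, but leave open when the hypotheses hold.

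Two bounds on the separation are available. It is always at least $(\lambda_r-\lambda_{r+1})/\sqrt n$ [5], which is what norm equivalence gives. Boedihardjo, Deng and Strohmer [2] improved $\sqrt n$ to $2\log n$ when $V$ spans the kernel of a diagonally dominant matrix, such as the Laplacian of a disconnected graph. They also showed that the logarithm is needed. In the notation of the abstract, theirs is the case $\rho=0$. The triangle inequality extends their bound to $\rho<1/(2\log n)$, but not to constant $\rho$. In a different direction, Zhang and Tang [18] obtain row-wise bounds for randomized subspace iteration in signal-plus-noise models; see also [19] on element-wise convergence.

Here, we determine the worst case for every $\rho$. The answer is given by
$$\theta(\rho):=\frac{1-\sqrt{1-\rho}}{2},\qquad\text{the smaller root of }4\theta(1-\theta)=\rho .$$

- For $r=o(\log n)$, passing from an entrywise residual to an entrywise error costs $n^{\theta(\rho)+o(1)}$ times the inverse eigengap (Theorem 2). This holds for every symmetric matrix, and the one factor covers both the separation and the projector.
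- The exponent cannot be lowered for any fixed $r\ge2$ and $0<\rho<1$ (Theorem 3). The residual bound can fail when $r$ is of order $\log n$ (Proposition 2).
- For every $r$, the cost is $O(n^{C\rho}\log n)$. In particular, if $\rho=O(1/\log n)$, the spectral projector has bounded $\ell_\infty$ norm, whatever its rank and coherence.
- Hypothesis (1) can require $C\ge n^{1/2-\varepsilon}$. For positive semidefinite matrices, Theorem 1 replaces it by a trade-off between the constant and the rate.

The proofs bound the resolvent in $L^p$ for $p>2$ and use norm equivalence only between $L^p$ and $L^\infty$. Several ingredients are classical: the Stroock–Varopoulos inequality [15, 16], Moser's truncated powers [13], reverse Hölder inequalities [8, 12], and Mazur maps [11], which Matoušek [10] used to transfer Poincaré inequalities between exponents. The relation $4\theta(1-\theta)=\rho$ is familiar from $L^p$ spectra of hyperbolic manifolds [6], and our extremal example is a discrete cusp.

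The difficulty is that nothing is assumed about the leading eigenvectors, so they cannot be projected out in $L^p$. For small $r$, we show that they obstruct Moser's argument at only $O(r)$ scales of values. This count is similar in spirit to the level-set argument of [9]. For large $r$, we show that no vector can decay in $L^p$ at an intermediate rate.

### 1.1 Notation

Throughout, $A\in\mathbb R^{n\times n}$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and $\lambda_r>\lambda_{r+1}$. The set $\mathbb O_{n,r}$ consists of the $n\times r$ matrices with orthonormal columns. We write $C_0:=2^{19}$. The constant $C_\varepsilon\geq1$ depends only on $\varepsilon$ and may change between statements.

**Weights and subspace distances.** Fix a unit vector $u$ with positive entries, and set $D=\operatorname{diag}(u)$ and $N=1/\min_iu_i^2$. Define
$$\|X\|_u:=\max_i\frac{\|X_{i,:}\|_2}{u_i},\qquad\|B\|_{\infty,u}:=\|D^{-1}BD\|_\infty,\qquad\operatorname{dist}_u(Q,V):=\min_{O\in\mathbb O_{r,r}}\|Q-VO\|_u .$$
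Then $\|BXY\|_u\le\|B\|_{\infty,u}\|X\|_u\|Y\|_2$. The separation is
$$\mathsf{sep}_u:=\min\{\|AZ-Z\Lambda\|_u:\ \|Z\|_u=1,\ V^\top Z=0\}.$$
For constant $u$ we have $N=n$ and $\|X\|_u=\sqrt n\|X\|_{2\to\infty}$. In that case $\mathsf{sep}_u$ is exactly the separation of [4, 5], and $\|V\|_u=\mu\sqrt r$, where $\mu$ is the coherence of $V$.

**The eigenvalue ratio.** Let
$$\nu:=\max_i\Big(A_{ii}+\sum_{j\ne i}|A_{ij}|\frac{u_j}{u_i}\Big),\qquad\rho(\omega):=\frac{\nu-\omega}{\nu-\lambda_{r+1}},\qquad\rho:=\rho(\lambda_r).$$
Gershgorin's theorem gives $\nu\ge\lambda_1$, so $0\le\rho<1$. Shifting $A$ by a multiple of the identity does not change $\rho$. If $A$ has nonnegative entries and $u$ is a Perron vector, then $\nu=\lambda_1$.

## 2 Convergence of subspace iteration

In this section $A\succeq0$, which can be arranged by a shift. Subspace iteration starts from $Q_0\in\mathbb O_{n,r}$ and computes the QR factorizations $Q_tR_t=AQ_{t-1}$. For a rate $\omega\in(\lambda_{r+1},\lambda_r]$, define
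$$K(\omega):=\sup_{t\ge0}\ \omega^{-t}\,\|V_\perp\Lambda_\perp^tV_\perp^\top\|_{\infty,u}.$$
Norm equivalence gives $K(\omega)\le\sqrt N$. A slower rate buys a much smaller constant.

**Theorem 1.** *Let $A\succeq0$ and $\lambda_{r+1}<\omega\le\lambda_r$.*

*(a) For every $r$, we have $K(\omega)\le10\,N^{C_0\rho(\omega)}$.*

*(b) If $A$ also has nonnegative entries, then $K(\omega)\le C_\varepsilon^{\,r}\,N^{\theta(\rho(\omega))+\varepsilon}$ for every $\varepsilon>0$.*

Theorem 1 can take the place of (1) in the argument of [4, Proposition 1].

**Proposition 1.** *Let $A\succeq0$ and $d_0:=\|V_\perp^\top Q_0\|_2<1$. For all $t\ge0$ and $\omega\in(\lambda_{r+1},\lambda_r]$,*
$$\operatorname{dist}_u(Q_t,V)\le K(\omega)\Big(\frac{\omega}{\lambda_r}\Big)^t\frac{\operatorname{dist}_u(Q_0,V)}{\sqrt{1-d_0^2}}+\|V\|_u\Big(\frac{\lambda_{r+1}}{\lambda_r}\Big)^{2t}\frac{d_0^2}{1-d_0^2}.$$

The last term is of second order in the initial error. Taking $\omega=\lambda_r$ shows that, to first order, the iteration never amplifies an entrywise error by more than $K(\lambda_r)$. For nonnegative $A$ and fixed $r$, this is at most $N^{\theta(\rho)+o(1)}$.

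## 3 Stopping criteria

We now allow any symmetric $A$, and make no assumption on how the approximation was computed. The following is our main result.

**Theorem 2.** *Let $\lambda_{r+1}<\hat\lambda\le\lambda_r$, and put $\hat\rho=\rho(\hat\lambda)$ and $\mathsf{gap}=\hat\lambda-\lambda_{r+1}$. Let $X\in\mathbb R^{n\times k}$, let $S\in\mathbb R^{k\times k}$ be symmetric with spectrum in $[\hat\lambda,\nu]$, and let $E=AX-XS$. Then*
$$\|V_\perp V_\perp^\top X\|_u\le\Gamma\,\frac{\|E\|_u}{\mathsf{gap}}\tag{2}$$
*holds with each of the following values of $\Gamma$:*

*(a) $\Gamma=C_\varepsilon^{\,r}\,N^{\theta(\hat\rho)+\varepsilon}$, for any $\varepsilon>0$;*

*(b) $\Gamma=28\,C_0\,N^{C_0\hat\rho}\log N$;*

*(c) $\Gamma=7\,\|V\|_u\,\big(4\zeta(1-\zeta)-\hat\rho\big)^{-5/2}N^{\zeta}$, for any $\zeta\in(\theta(\hat\rho),\tfrac12]$.*

Part (a) does not involve the coherence, and part (b) involves neither the coherence nor $r$. Part (c) has a small constant, and gives the exponent $\theta(\hat\rho)$ for any $r$ when $\|V\|_u=N^{o(1)}$.

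**Corollary 1.** *For every symmetric $A$ with $\lambda_r>\lambda_{r+1}$ and every $\varepsilon>0$,*
$$\frac{\lambda_r-\lambda_{r+1}}{\mathsf{sep}_u}\le\min\big\{C_\varepsilon^{\,r}N^{\theta(\rho)+\varepsilon},\ 28C_0N^{C_0\rho}\log N\big\},$$
$$\|V_\perp V_\perp^\top\|_{\infty,u}\le\min\big\{C_\varepsilon^{\,r}N^{\theta(\rho)+\varepsilon},\ 10N^{C_0\rho}\big\}.$$

With constant $u$, Corollary 1 can be inserted into the bounds of [4, 5]. Using Theorem 2 directly is better, since the power of $N$ is then paid only once.

**Corollary 2.** *Let $Q\in\mathbb O_{n,r}$, $S=Q^\top AQ$ and $E=AQ-QS$. Suppose that $\hat\lambda:=\lambda_{\min}(S)>\lambda_{r+1}$ and $\delta:=\|E\|_2/\mathsf{gap}<1$. Then, with $\Gamma$ as in Theorem 2,*
$$\operatorname{dist}_u(Q,V)\le\frac1{1-\delta^2}\Big(\Gamma\,\frac{\|E\|_u}{\mathsf{gap}}+\delta^2\|Q\|_u\Big).$$

**Practical issues.** The number $\nu$ is computed in one pass over $A$. As for residual bounds in the spectral norm, information about $\lambda_{r+1}$ is needed. The bounds are monotone in $\lambda_{r+1}$, so any upper bound smaller than $\hat\lambda$ may be substituted for it. The constants in (a) and (b) are too large for numerical use, and (c) is the form to evaluate. There, $\|V\|_u$ can be replaced by $\|Q\|_u+\operatorname{dist}_u(Q,V)$, and the resulting inequality solved for the distance once the residual is small.

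## 4 Applications

We first show that the exponent is tight, and then specialize to the three graph problems considered in [4]. All statements in this section are analytical.

**Synthetic examples.** Neither incoherence nor nonnegativity improves the exponent.

**Theorem 3.** *Fix $r\ge2$, $\rho\in(0,1)$ and $\varepsilon>0$, and let $u$ be constant. There is a sequence of symmetric, positive semidefinite, doubly stochastic matrices, with $n\to\infty$, that have ratio $\rho$, coherence $\mu=1$ and $\|V_\perp V_\perp^\top\|_\infty\le2$, and satisfy the following.*

*(a) For large $n$, we have $(\lambda_r-\lambda_{r+1})/\mathsf{sep}_u\ge n^{\theta(\rho)-\varepsilon}$.*

*(b) For each fixed $\sigma\in[\rho,1)$ and large $n$, the rate $\omega$ with $\rho(\omega)=\sigma$ has $K(\omega)\ge n^{\theta(\sigma)-\varepsilon}$.*

For these matrices, (1) would imply $K(\omega)\le2C$ for every $\omega$. Taking $\sigma$ close to $1$ shows that (1) needs $C\ge n^{1/2-2\varepsilon}$. The exponential dependence on $r$ in Theorem 2(a) is also necessary.

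**Proposition 2.** *Let $u$ be constant. There are instances of Theorem 2 with $n\to\infty$, $r=\Theta(\log n)$ and $\theta(\hat\rho)<0.47$ for which (2) fails with $\Gamma=n^{0.48}$.*

**Eigenvector centrality.** Let $A$ be the adjacency matrix of a connected graph, let $r=1$, and let $x$ be a positive unit vector approximating the Perron vector $v$. Choose $u=x$ and $\hat\lambda=x^\top Ax$, and assume $\hat\lambda>\lambda_2$. Then $e:=\|E\|_u=\max_i|(Ax)_i/x_i-\hat\lambda|$ and $\hat\rho\le e/\mathsf{gap}$. Once $e\le\mathsf{gap}/(C_0\log N)$, Corollary 2 certifies every score to relative accuracy:
$$\max_i|v_i/x_i-1|=O(e\log N/\mathsf{gap}).$$

**Spectral clustering in graphs.** If $-A$ is the combinatorial Laplacian of a weighted graph and $u$ is constant, then $\nu=0$. If $A$ is the normalized adjacency matrix and $u_i^2$ is proportional to the degree $d_i$, then $\nu=1$ and $N=\sum_id_i/\min_id_i$. In both cases, $\rho$ is the ratio of the $r$th to the $(r+1)$st smallest Laplacian eigenvalue. This is the quantity that the eigengap heuristic [17] aims to make small. For $\rho=0.1$, $0.5$ and $0.9$, the exponent $\theta(\rho)$ is about $0.026$, $0.146$ and $0.342$. If $\rho=O(1/\log N)$, the loss is $O(\log N)$ for any number of clusters of any sizes.

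**Spectral bipartitioning and sweep cuts.** Take the normalized adjacency matrix of a connected graph, with $u$ as above and $r=2$. Let $x\perp u$ be a unit vector with $\hat\lambda=x^\top Ax>\lambda_3$. The sweep sorts the scores $x_i/u_i$. By Theorem 2(a), each score is within
$$\Delta=C_\varepsilon N^{\theta(\hat\rho)+\varepsilon}\,\frac{\|Ax-\hat\lambda x\|_u}{\hat\lambda-\lambda_3}$$
of the corresponding score of $(v_2^\top x)v_2$, where $v_2$ is the exact Fiedler vector. Two vertices whose computed scores differ by more than $2\Delta$ are therefore correctly ordered.

## 5 Conclusions

For leading eigenspaces of fixed dimension $r\geq2$, the worst-case cost of an entrywise guarantee is $n^{\theta(\rho)+o(1)}$. The separation is within a logarithmic factor of the eigengap when $\rho=O(1/\log n)$. It can be polynomially smaller for every constant $\rho>0$.

Two questions remain. When $r$ is unrestricted, Theorems 2(b) and 3 show that the exponent is of order $\rho$, but we do not know its value. We also do not know whether Theorem 1(b) holds for matrices with entries of both signs.

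## A Auxiliary results

Let $\pi_i=u_i^2$, a probability measure on $[n]$. We consider functions $F$ on $[n]$ with values in a real Euclidean space, and identify $\mathbb C$ with $\mathbb R^2$. Write
$$\langle F,G\rangle=\sum_i\pi_iF_i\cdot G_i,\qquad\|F\|_{(p)}^p=\sum_i\pi_i|F_i|^p .$$
We use $\|\cdot\|_{(p)}$ for the induced operator norm as well. Then $\|D^{-1}X\|_{(\infty)}=\|X\|_u$, $\|D^{-1}X\|_{(2)}=\|X\|_F$, and
$$\|F\|_{(p)}\le\|F\|_{(\infty)}\le N^{1/p}\|F\|_{(p)}.\tag{3}$$

The matrix $\Pi=D^{-1}VV^\top D$ is an orthogonal projector on $L^2(\pi)$, and we put $\Pi_\perp=I-\Pi$. For $\Omega\subseteq[n]$, let $\operatorname{lev}(\Omega)=\sum_{i\in\Omega}\|V_{i,:}\|_2^2$, so that $\operatorname{lev}([n])=r$. Bounding the spectral norm of $V_{\Omega,:}$ by its Frobenius norm gives
$$\|\Pi h\|_{(2)}^2\le\operatorname{lev}(\Omega)\,\|h\|_{(2)}^2\quad\text{if }h\text{ is supported on }\Omega.\tag{4}$$

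Call a real matrix $L$ a *generator* if it is self-adjoint on $L^2(\pi)$ and
$$L_{ii}\ge\sum_{j\ne i}|L_{ij}|\ \text{ for all }i,\qquad\langle h,Lh\rangle\ge\|\Pi_\perp h\|_{(2)}^2\ \text{ for all }h.$$

Finally, put $c_p=4(p-1)/p^2\le1$. If $\sigma\in[0,1)$ and $1/p=\theta(\sigma)+\varepsilon\le\frac12$, then
$$c_p-\sigma=4\varepsilon\big(1-2\theta(\sigma)-\varepsilon\big)\ge4\varepsilon^2.\tag{5}$$

**Lemma A.1.** *If $Q\in\mathbb O_{n,r}$ and $Z=V_\perp V_\perp^\top Q$, then $\operatorname{dist}_u(Q,V)\le\|Z\|_u+\|V\|_u\|Z\|_2^2$.*

*Proof.* Let $O$ be an orthogonal polar factor of $V^\top Q$, and let $s$ be the least singular value of $V^\top Q$. Then $Q-VO=Z+V(V^\top Q-O)$ and $\|V^\top Q-O\|_2=1-s\le1-s^2=\|Z\|_2^2$. ∎

The next lemma is a vector-valued form of the Stroock–Varopoulos inequality. We write $\hat x=x/|x|$, choosing any unit vector when $x=0$.

**Lemma A.2.** *Let $L$ be a generator. Let $\psi:[0,\infty)\to[0,\infty)$ be locally Lipschitz with $\psi(0)=0$, and let $\Psi(s)=\int_0^s(\psi')^2$. For any $F$, the function $h=\psi(|F|)\hat F$ satisfies*
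$$\langle h,Lh\rangle\le\langle\Psi(|F|)\hat F,\,LF\rangle.$$

*Proof.* Put $k_i=L_{ii}-\sum_{j\ne i}|L_{ij}|\ge0$ and $\xi_{ij}=-\operatorname{sgn}L_{ij}$. Then
$$\langle G,LF\rangle=\sum_i\pi_ik_i\,G_i\cdot F_i+\sum_{i<j}\pi_i|L_{ij}|\,(G_i-\xi_{ij}G_j)\cdot(F_i-\xi_{ij}F_j).$$
The maps $x\mapsto\psi(|x|)\hat x$ and $x\mapsto\Psi(|x|)\hat x$ are odd. It therefore suffices to show, for $s=|x|$ and $t=|y|$, that
$$|\psi(s)\hat x-\psi(t)\hat y|^2\le(x-y)\cdot\big(\Psi(s)\hat x-\Psi(t)\hat y\big).$$
The case $y=0$ handles the first sum. With $c=1-\hat x\cdot\hat y\ge0$, the two sides are
$$(\psi(s)-\psi(t))^2+2c\,\psi(s)\psi(t)\qquad\text{and}\qquad(s-t)(\Psi(s)-\Psi(t))+c\,(s\Psi(t)+t\Psi(s)).$$
Cauchy–Schwarz compares the first terms, and also gives $\psi(s)^2\le s\Psi(s)$. Hence $s\Psi(t)+t\Psi(s)\ge2\sqrt{s\Psi(s)\,t\Psi(t)}\ge2\psi(s)\psi(t)$, which compares the second terms. ∎

**Lemma A.3** (Reverse Hölder inequality). *Let $L$ be a generator and $0<\eta<1$. Let $z\in\mathbb C$ satisfy $|z|\le1/\eta$ and lie at distance at least $\eta$ from the spectrum of $L$. If $\|(L-z)f\|_{(\infty)}\le1$, then $m=|f|$ satisfies*
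$$\|(m-\tau)_+\|_{(2)}^2\le\kappa\,\tau\,\|(m-\tau)_+\|_{(1)}\quad\text{for all }\tau\ge1,\tag{6}$$
*where $\kappa$ depends only on $\eta$.*

*Proof.* By diagonal dominance, $(I+L)^{-1}$ is a contraction on $L^\infty$ [14]. By self-adjointness it is also a contraction on $L^1$. Hence
$$T:=(I+L)^{-1}(L-z)=I-(1+z)(I+L)^{-1}$$
has norm at most $B:=2+1/\eta$ on both spaces, and $\|Tf\|_{(\infty)}\le1$. Moreover $T^{-1}=I+(1+z)(L-z)^{-1}$, so $\|T^{-1}\|_{(2)}\le1+B/\eta$.

Let $g=(m-\tau)_+\hat f$. Since $|f-g|\le\tau$, we have $\|Tg\|_{(\infty)}\le1+B\tau\le2B\tau$. Therefore
$$\|g\|_{(2)}^2\le(1+B/\eta)^2\,\|Tg\|_{(\infty)}\|Tg\|_{(1)}\le2B^2(1+B/\eta)^2\,\tau\,\|g\|_{(1)}.\qquad∎$$

The following lemma is the source of the sharp exponent.

**Lemma A.4.** *Let $L$ be a generator, $\eta>0$ and $2\le p\le1/\eta$. Suppose that $m=|F|$ satisfies (6), and that*
$$F_i\cdot(LF)_i\le(c_p-\eta)\,m_i^2+m_i\quad\text{for all }i.\tag{7}$$
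*Then $\|F\|_{(\infty)}\le C^rN^{1/p}$, where $C$ depends only on $\eta$ and $\kappa$.*

*Proof.* Let $G(\tau)=\sum_{i:\,m_i\ge\tau}\pi_im_i^2$ and $\delta=\eta/16$. In this proof $\|\cdot\|$ denotes $\|\cdot\|_{(2)}$, and constants depend only on $\eta$ and $\kappa$. We will bound $\tau^{p-2}G(\tau)$.

*Step 1: some decay at every scale.* Let $H(\tau)=\|(m-\tau)_+\|^2$. Inequality (6) at $\tau=1$ gives $H(1)\le\kappa^2$, so $G(1)\le(\kappa+1)^2$. It also gives
$$H'(\tau)=-2\|(m-\tau)_+\|_{(1)}\le-\frac{2H(\tau)}{\kappa\tau},$$
so $\tau^{2/\kappa}H(\tau)$ is nonincreasing for $\tau\ge1$. Since $H(\tau)\le G(\tau)$ and $G(2\tau)\le4H(\tau)$, there is a constant $J\ge4$ such that
$$G(J\sigma)\le\tfrac\delta4\,G(2\sigma)\quad\text{for all }\sigma\ge1.\tag{8}$$

*Step 2: sharp decay across scales of small leverage.* We claim that there is a constant $C_1\ge1$ such that
$$1\le s<t,\quad\operatorname{lev}\{s<m<t\}\le\delta\quad\Longrightarrow\quad t^{p-2}G(t)\le C_1s^{p-2}G(s).\tag{9}$$
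If $t\le Js$, this follows because $G$ is nonincreasing. Otherwise put $\sigma=t/J>s$ and $g=(m-s)_+$. Apply Lemma A.2 with $\psi(m)=g\min(g,\sigma)^{p/2-1}$, and let $h=\psi(m)\hat F$. Direct integration gives
$$c_p\Psi(m)\le g\min(g,\sigma)^{p-2}.$$

On $\{m\ge2\sigma\}$ we have $g\ge\max(\sigma,m/2)$, so $\|h\|^2\ge\frac14\sigma^{p-2}G(2\sigma)$. With (8), this gives
$$\|h\mathbf 1_{\{m\ge t\}}\|^2\le\sigma^{p-2}G(t)\le\delta\|h\|^2.\tag{10}$$
The rest of $h$ is supported on $\{s<m<t\}$. By (4), $\|\Pi h\|\le2\sqrt\delta\,\|h\|$, and hence $\langle h,Lh\rangle\ge(1-\eta/4)\|h\|^2$.

Note that $0\le c_p-\eta\le1$, because $c_p\ge2/p\ge2\eta$. Where $g>0$, we therefore have $(c_p-\eta)m+1\le(c_p-\eta)g+2s$. Lemma A.2 and (7) now give
$$c_p\Big(1-\frac\eta4\Big)\|h\|^2\le(c_p-\eta)\|h\|^2+2s\sum_i\pi_i\,g_i\min(g_i,\sigma)^{p-2}.$$
In the last term, the indices with $g_i\ge8s/\eta$ contribute at most $\frac\eta4\|h\|^2$. Those with $0<g_i<8s/\eta$ have $m_i>s$, and contribute at most $2(8/\eta)^{p-1}s^{p-2}G(s)$. Thus
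$$\tfrac\eta2\|h\|^2\le2(8/\eta)^{p-1}s^{p-2}G(s).$$
By (10), $t^{p-2}G(t)\le J^{p-2}\|h\|^2$. Since $p\le1/\eta$, this proves (9).

*Step 3: counting scales.* Let $\tau=\max_im_i$, and assume $\tau>1$, as otherwise there is nothing to prove. Set $s_0=1$. While $s_j<\tau$, let $s_{j+1}$ be the largest $t\le\tau$ with $\operatorname{lev}\{s_j<m<t\}\le\delta$. Unless $s_{j+1}=\tau$, we have $\operatorname{lev}\{s_j<m\le s_{j+1}\}>\delta$. These sets are disjoint and the total leverage is $r$, so $\tau$ is reached within $r/\delta+1$ steps. Applying (9) at each step,
$$\tau^p/N\le\tau^{p-2}G(\tau)\le C_1^{\,r/\delta+1}(\kappa+1)^2.\qquad∎$$

The remaining two lemmas give the bounds that do not depend on $r$. For $x\in\mathbb C$, write $[x]^\alpha=|x|^{\alpha}\hat x$.

**Lemma A.5.** *Let $p\ge2$ and $p'=p/(p-1)$.*

*(i) For $x,y\in\mathbb C$,*
$$|x|^p-|y|^p-p\,[y]^{p-1}\cdot(x-y)\ge\tfrac12\big|[x]^{p/2}-[y]^{p/2}\big|^2.$$

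*(ii) If $g$ and $h$ lie in the unit ball of $L^2$ of a probability space, then $\|[g]^{2/p'}-[h]^{2/p'}\|_{L^{p'}}\le2\|g-h\|_{L^2}$.*

*Proof.* (i) The case $y=0$ is clear. Otherwise, scale and rotate so that $y=1$. Put $s=|x|$, $w=s^{p/2}$ and $c=1-\operatorname{Re}\hat x\in[0,2]$. Bernoulli's inequality gives $p(s-1)\le2(w-1)$, so the left side is
$$w^2-1-p(s-1)+psc\ge(w-1)^2+2sc.$$
Twice the right side is $(w-1)^2+2wc$. If $s\le1$, then $w\le s$ and we are done. If $s>1$, use $2wc\le2c+(w-1)^2+c^2\le(w-1)^2+4sc$.

(ii) Let $\alpha=2/p'\in[1,2)$. Pointwise,
$$|[g]^\alpha-[h]^\alpha|\le\alpha\,|g-h|\int_0^1|(1-\tau)g+\tau h|^{\alpha-1}\,d\tau.$$
Apply Minkowski's inequality, and then Hölder's inequality with $1/p'=1/2+(\alpha-1)/2$. ∎

**Lemma A.6** (No intermediate decay). *Let $A\succeq0$ and $\nu=1$. Put $P=D^{-1}AD$, $a=1-\lambda_r$ and $b=1-\lambda_{r+1}$. Let $p\ge2$ and $0\le\beta\le1$. If $f\in\mathbb C^n$ satisfies $\|Pf\|_{(p)}\ge(1-\beta)\|f\|_{(p)}$, then for every integer $t\ge1$,*
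$$\|P^tf\|_{(p)}\ge\Big(1-\sqrt{8p\beta/b}-\sqrt{8at}\Big)\|f\|_{(p)}.$$

*Proof.* The absolute row sums of $P$ are at most one. Draw an index $i$ from $\pi$. Move to $j$ with probability $|P_{ij}|$, and record the sign $\xi=\operatorname{sgn}P_{ij}$. With the remaining probability, set $j=i$ and let $\xi$ be a uniformly random sign. Since $\pi_i|P_{ij}|$ is symmetric, $j$ also has law $\pi$, and
$$(Pf)_i=\mathbb E[\xi f_j\mid i].$$
In particular, $P$ is a contraction on every $L^p$. The matrix $P^t$ has a representation of the same kind.

Normalize $\|f\|_{(p)}=1$, and let $h=[f]^{p/2}$, so that $\|h\|_{(2)}=1$. Apply Lemma A.5(i) with $x=\xi f_j$ and $y=(Pf)_i$, and take expectations. The linear term vanishes. Since the conditional mean minimizes the squared error,
$$p\beta\ge1-\|Pf\|_{(p)}^p\ge\tfrac12\,\mathbb E|\xi h_j-(Ph)_i|^2=\tfrac12\big(1-\|Ph\|_{(2)}^2\big)\ge\tfrac b2\,\|\Pi_\perp h\|_{(2)}^2.$$

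Let $w=\Pi h$ and $\phi=[w]^{2/p'}$, so that $\|\phi\|_{(p')}\le1$. We have $\langle f,[h]^{2/p'}\rangle=1$, so Lemma A.5(ii) gives
$$\langle f,\phi\rangle\ge1-2\|\Pi_\perp h\|_{(2)}\ge1-\sqrt{8p\beta/b}.$$
Now use the representation of $P^t$, Jensen's inequality, and Lemma A.5(ii) again:
$$\|\phi-P^t\phi\|_{(p')}\le\big(\mathbb E|\phi_i-\xi\phi_j|^{p'}\big)^{1/p'}\le2\big(\mathbb E|w_i-\xi w_j|^2\big)^{1/2}=\sqrt{8\langle w,(I-P^t)w\rangle}\le\sqrt{8at}.$$
The last step holds because $w$ is in the range of $\Pi$. Finally, $\|P^tf\|_{(p)}\ge\langle P^tf,\phi\rangle=\langle f,\phi\rangle-\langle f,\phi-P^t\phi\rangle$. ∎

## B Omitted proofs

### B.1 Proof of Theorem 1

Scale $A$ so that $\nu=1$, and use $P$, $a$ and $b$ from Lemma A.6. Put $\sigma=\rho(\omega)\ge a/b$. We must bound $\omega^{-t}\|P^t\Pi_\perp\|_{(\infty)}$. By (3) with $p=2$, this is at most $\sqrt N$. In each part we may therefore assume that the exponent of $N$ is less than $\frac12$.

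*Part (a).* Let $p\in[2,\infty)$ satisfy $1/p\ge C_0\sigma$. Set $T=\lceil512p/b\rceil\le513p/b$ and $M=P^T$. Then $aT\le513/C_0<1/512$. We claim that
$$\|(M-w)^{-1}\|_{(p)}\le10\quad\text{whenever }|w|=\tfrac12.\tag{11}$$

Suppose instead that $\|f\|_{(p)}=1$ and $\|(M-w)f\|_{(p)}<\frac1{10}$. Then $\|Mf\|_{(p)}>\frac25>(1-1/T)^T$. Hence some $g=P^kf$, with $0\le k<T$, satisfies
$$\|Pg\|_{(p)}\ge(1-1/T)\|g\|_{(p)},\qquad\|g\|_{(p)}\ge\|Mf\|_{(p)}>\tfrac25.$$
Lemma A.6 with $\beta=1/T$ and $t=T$ gives $\|Mg\|_{(p)}\ge\frac34\|g\|_{(p)}$. Thus
$$\tfrac1{10}>\|P^k(M-w)f\|_{(p)}=\|(M-w)g\|_{(p)}\ge\tfrac14\|g\|_{(p)}>\tfrac1{10},$$
a contradiction. This proves (11).

The circle $|w|=\frac12$ separates the $r$ leading eigenvalues of $M$ from the others. Therefore
$$M^k\Pi_\perp=\frac1{2\pi\mathrm i}\oint_{|w|=1/2}w^k(w-M)^{-1}\,dw,\qquad\|M^k\Pi_\perp\|_{(p)}\le5\cdot2^{-k}.$$
Since $P$ is a contraction, $\|P^t\Pi_\perp\|_{(p)}\le10\cdot2^{-t/T}$. Also
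$$2^{-1/T}\le1-\frac1{2T}\le1-\frac{b}{1026\,p}\le1-\sigma b=\omega.$$
By (3), $K(\omega)\le10N^{1/p}$. Take $1/p=C_0\sigma$, or let $p\to\infty$ if $\sigma=0$.

*Part (b).* Let $1/p=\theta(\sigma)+\varepsilon<\frac12$. Set $k=\lceil\varepsilon^2/b\rceil$ and $b_k=1-\lambda_{r+1}^k$. Then $b_k\ge\varepsilon^2/2$. Since $(k-1)b\le\varepsilon^2$, we also have $b_k\ge kb(1-\varepsilon^2)$, and so
$$\frac{1-\omega^k}{b_k}\le\frac{\sigma}{1-\varepsilon^2}\le\sigma+2\varepsilon^2.$$
The matrix $L=(I-P^k)/b_k$ is a generator. Let $\gamma=\omega^k-\varepsilon^2b_k$. By (5), $(1-\gamma)/b_k\le c_p-\varepsilon^2$. In particular,
$$\lambda_{r+1}^k+\varepsilon^2b_k\le\gamma\le\lambda_r^k-\varepsilon^2b_k.$$

For $|w|=\gamma$, put $z=(1-w)/b_k$, so that $L-z=(w-P^k)/b_k$. Suppose that $\|(L-z)f\|_{(\infty)}\le1$. Lemma A.3 applies with $\eta=\varepsilon^2/4$, and shows that $|f|$ satisfies (6). Because $P$ has nonnegative entries, $\gamma|f|\le P^k|f|+b_k$ pointwise. Equivalently,
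$$L|f|\le\frac{1-\gamma}{b_k}\,|f|+1,$$
so $F=|f|$ satisfies (7). Lemma A.4 gives $\|(w-P^k)^{-1}\|_{(\infty)}\le C_\varepsilon^rN^{1/p}$.

Integrating over the circle as in part (a) yields $\|P^{kj}\Pi_\perp\|_{(\infty)}\le C_\varepsilon^rN^{1/p}\gamma^{j+1}$. For $kj\le t<k(j+1)$, the same bound holds for $P^t\Pi_\perp$, and $\gamma^{j+1}\le\omega^{k(j+1)}\le\omega^t$. ∎

### B.2 Proof of Proposition 1

We follow [4]. Write $A^tQ_0=Q_tR$. The least singular value of $R$ is at least that of $\Lambda^tV^\top Q_0$, so $\|R^{-1}\|_2\le\lambda_r^{-t}/\sqrt{1-d_0^2}$. For every $O\in\mathbb O_{r,r}$,
$$Z:=V_\perp V_\perp^\top Q_t=V_\perp\Lambda_\perp^tV_\perp^\top(Q_0-VO)R^{-1}.$$
Hence $\|Z\|_u\le K(\omega)\,\omega^t\operatorname{dist}_u(Q_0,V)\|R^{-1}\|_2$ and $\|Z\|_2\le\lambda_{r+1}^td_0\|R^{-1}\|_2$. Apply Lemma A.1. ∎

### B.3 Proof of Theorem 2

Shifting $A$, $S$ and $\hat\lambda$ together changes neither side of (2), so assume $A\succeq0$. The matrix $Z=V_\perp V_\perp^\top X$ satisfies $AZ-ZS=V_\perp V_\perp^\top E$. Therefore
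$$Z=-\sum_{t\ge0}V_\perp\Lambda_\perp^tV_\perp^\top E\,S^{-t-1}.\tag{12}$$
It follows that $\|Z\|_2\le\|E\|_2/\mathsf{gap}$ and $\|Z\|_F\le\|E\|_F/\mathsf{gap}$. By (3), inequality (2) holds with $\Gamma=\sqrt N$.

Put $b=\nu-\lambda_{r+1}\ge\mathsf{gap}$, and define
$$L=\frac{\nu I-D^{-1}AD}{b},\qquad\Theta=\frac{\nu I-S}{b},\qquad Y=D^{-1}X,\qquad R=LY-Y\Theta=-\frac{D^{-1}E}{b}.$$
Then $L$ is a generator with spectrum in $[0,\hat\rho]\cup[1,\infty)$, and $\Theta$ has spectrum in $[0,\hat\rho]$. For parts (a) and (c), it suffices to prove $\|\Pi_\perp Y\|_{(\infty)}\le\Gamma\|R\|_{(\infty)}$.

*Part (a).* We may assume $1/p:=\theta(\hat\rho)+\varepsilon<\frac12$. Let $\eta=\varepsilon^2$, and let $\mathcal C$ be the boundary of the $\eta$-neighborhood of $[0,\hat\rho]$ in $\mathbb C$. By (5), every $z\in\mathcal C$ has $\operatorname{Re}z\le c_p-\eta$ and $|z|\le1$, and lies at distance at least $\eta$ from the spectrum of $L$.

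If $\|(L-z)f\|_{(\infty)}\le1$, then $f_i\cdot(Lf)_i\le(\operatorname{Re}z)|f_i|^2+|f_i|$, which implies (7). Lemmas A.3 and A.4 give
$$\|(L-z)^{-1}\|_{(\infty)}\le C_\varepsilon^rN^{1/p}\quad\text{for }z\in\mathcal C.\tag{13}$$
Integrating the identity $(L-z)^{-1}R(z-\Theta)^{-1}=Y(z-\Theta)^{-1}-(z-L)^{-1}Y$ gives
$$\Pi_\perp Y=\frac1{2\pi\mathrm i}\oint_{\mathcal C}(L-z)^{-1}R\,(z-\Theta)^{-1}\,dz.$$
The contour has bounded length, and $\|(z-\Theta)^{-1}\|_2\le1/\eta$ on it. The claim follows from (13).

*Part (b).* Let $\delta=1/(C_0\log N)<1$ and $\omega=\hat\lambda-\delta\,\mathsf{gap}$. Then $\rho(\omega)\le\hat\rho+\delta$, so Theorem 1(a) gives $K(\omega)\le10e\,N^{C_0\hat\rho}$. By (12),
$$\|Z\|_u\le\frac{K(\omega)}{\hat\lambda-\omega}\,\|E\|_u\le10e\,C_0N^{C_0\hat\rho}\log N\cdot\frac{\|E\|_u}{\mathsf{gap}}.$$

*Part (c).* Let $p=1/\zeta$, $\eta=c_p-\hat\rho\in(0,1]$ and $v=\|V\|_u\ge1$. Put $F=\Pi_\perp Y$ and $m=|F|$, and assume $F\neq0$. Since $LF=F\Theta+\Pi_\perp R$,
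$$F_i\cdot(LF)_i\le\hat\rho\,m_i^2+|(\Pi_\perp R)_i|\,m_i.$$
We have $\|\Pi R\|_{(\infty)}\le v\|R\|_{(2)}$, so $\|\Pi_\perp R\|_{(p)}\le2v\|R\|_{(p)}$. The Frobenius bound on $Z$ gives $\|m\|_{(2)}\le\|R\|_{(2)}/(1-\hat\rho)\le\|R\|_{(p)}/\eta$.

Let $s=v\|m\|_{(2)}\sqrt{2/\eta}$ and $g=(m-s)_+$. By Chebyshev's inequality, $\operatorname{lev}\{m>s\}\le v^2\,\pi\{m>s\}\le\eta/2$. Apply Lemma A.2 with $\psi(m)=g^{p/2}$, for which $\Psi(m)=g^{p-1}/c_p$. With (4) and Hölder's inequality, this gives
$$c_p\Big(1-\frac\eta2\Big)\|g\|_{(p)}^p\le\hat\rho\,\|g\|_{(p)}^p+\big(\hat\rho s+2v\|R\|_{(p)}\big)\|g\|_{(p)}^{p-1}.$$
Hence $\|g\|_{(p)}\le\frac2\eta\big(\hat\rho s+2v\|R\|_{(p)}\big)$. Since $\hat\rho+\eta/2\le1$,
$$\|m\|_{(p)}\le s+\|g\|_{(p)}\le\frac{2s}\eta+\frac{4v}{\eta}\|R\|_{(p)}\le7v\,\eta^{-5/2}\|R\|_{(p)}.$$
Now apply (3). ∎

### B.4 Proofs of Corollaries 1 and 2

For the separation, apply Theorem 2 with $X=Z$, $S=\Lambda$ and $\hat\lambda=\lambda_r$. For the first bound on the projector, insert (13) into $\Pi=\frac1{2\pi\mathrm i}\oint_{\mathcal C}(z-L)^{-1}dz$. If $\theta(\rho)+\varepsilon\ge\frac12$, use (3) instead. The second bound is Theorem 1(a) at $t=0$ and $\omega=\lambda_r$, after a shift.

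In Corollary 2, interlacing gives $\hat\lambda\le\lambda_r$ and $\lambda_{\max}(S)\le\nu$. Theorem 2, the bound $\|Z\|_2\le\delta$ from (12), and Lemma A.1 yield
$$\operatorname{dist}_u(Q,V)\le\Gamma\|E\|_u/\mathsf{gap}+\delta^2\|V\|_u.$$
Substitute $\|V\|_u\le\|Q\|_u+\operatorname{dist}_u(Q,V)$ and rearrange. ∎

### B.5 Proof of Theorem 3

*The matrices.* Fix $q>1$ and $M\ge1$, to be chosen below. Put $\alpha=1/(2+2q)$ and let $\ell\to\infty$. Implicit constants do not depend on $\ell$. Take layers $j=0,\dots,\ell$ of sizes $n_j=\lceil Mq^j\rceil$.

Define a symmetric matrix $B$ as follows. Entries between layers $j$ and $j+1$ equal $\alpha Mq^{j+1}/(n_jn_{j+1})$. Each diagonal block is constant, with its value chosen to make the row sums one. All other entries are zero.

The matrix $B$ annihilates vectors that sum to zero on every layer. On vectors that are constant on layers,
$$((I-B)f)_j=\alpha\chi_j\big[q(f_j-f_{j+1})+(f_j-f_{j-1})\big],\qquad\chi_j=\frac{Mq^j}{n_j}=1-O(q^{-j}),$$
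with the conventions $f_{-1}=f_0$ and $f_{\ell+1}=f_\ell$. This describes a walk with holding probabilities at least $\frac12$, so $B$ is nonnegative and positive semidefinite.

Its spectral gap is
$$b=\min_{f\text{ nonconstant}}\ \frac{\sum_{j<\ell}\alpha Mq^{j+1}(f_{j+1}-f_j)^2}{\min_c\sum_jn_j(f_j-c)^2}.$$
Replacing $n_j$ by $Mq^j$ gives the gap of the biased walk with reflecting barriers [7, Section XVI.3], namely
$$b^0=\alpha\Big(1+q-2\sqrt q\cos\frac{\pi}{\ell+1}\Big).$$
Thus $b^0/(1+1/M)\le b\le b^0$, and $b^0$ decreases to $b_*=\alpha(\sqrt q-1)^2>0$. Let
$$A=\big((1-\rho b)I_r+\rho b\,\mathbf 1\mathbf 1^\top/r\big)\otimes B.$$
Then $n=\Theta(q^\ell)$, $\nu=1$, $\lambda_r=1-\rho b$ and $\lambda_{r+1}=1-b$. The projector $VV^\top$ averages over $r$ blocks of equal size. Hence $\mu=1$ and $\|V_\perp V_\perp^\top\|_\infty\le2$.

*An approximate eigenvector.* Fix $s\in(0,1)$ and put $z=sb$. For large $\ell$, the ratio $z/b_*$ stays in a compact subinterval of $(0,1)$. Define $\zeta\in(0,\frac12)$ by
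$$\frac z{b_*}=\frac{(q^\zeta-1)(q^{1-\zeta}-1)}{(\sqrt q-1)^2}.$$
The right side increases from $0$ to $1$ on $[0,\frac12]$, and tends uniformly to $4\zeta(1-\zeta)$ as $q\to1$. Also $z/b_*\ge s/(1+1/M)$. We can therefore choose $q$ and $M$, depending only on $\varepsilon$, so that $\zeta\ge\theta(s)-\varepsilon/4$ for every $s$.

Define $f$ by $f_{-1}=f_0=1$ and
$$q(f_j-f_{j+1})+(f_j-f_{j-1})=\frac{z}{\alpha\chi_j}f_j,\qquad0\le j<\ell.$$
The transfer matrices of this recurrence are $T+O(q^{-j})$, where $T$ has the distinct eigenvalues $q^{-\zeta}>q^{\zeta-1}$. In an eigenbasis of $T$, their norms are at most $q^{-\zeta}(1+O(q^{-j}))$. It follows that $|f_j|=O(q^{-\zeta j})$.

The residual $e=(I-B-z)f$ vanishes outside layer $\ell$, so $\|e\|_\infty=O(n^{-\zeta})$. Averaging over all coordinates gives $-z\bar f=\bar e$, and so $\bar f=O(n^{-\zeta})$. The vector $g=\mathbf 1_r\otimes(f-\bar f\mathbf 1)$ therefore satisfies
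$$V^\top g=0,\qquad\|g\|_\infty\ge1-o(1),\qquad\|Ag-(1-sb)g\|_\infty=O\big(n^{-\theta(s)+\varepsilon/4}\big).\tag{14}$$

*Conclusion.* For (a), take $s=\rho$ and let $Z$ have last column $g$ and all other columns zero. The eigengap $(1-\rho)b$ is bounded below, so (14) gives the claim.

For (b), choose $s\in(0,\sigma)$ with $\theta(s)\ge\theta(\sigma)-\varepsilon/4$, and put $\omega'=1-sb>\omega$. Then
$$g=\sum_{t\ge0}(\omega')^{-t-1}V_\perp\Lambda_\perp^tV_\perp^\top(\omega'-A)g,\qquad\text{so}\qquad\|g\|_\infty\le\frac{K(\omega)}{(\sigma-s)b}\,\|(\omega'-A)g\|_\infty.$$
The claim again follows from (14). ∎

### B.6 Proof of Proposition 2

Take layers $j=0,\dots,\ell$ of sizes $2^j$, and let $e_j$ be the indicator of layer $j$, normalized in $\ell_2$. With $\kappa=0.99$, set
$$J=\sum_{j\le\ell}e_je_j^\top,\qquad W=J-\kappa\sum_{j<\ell}e_je_{j+1}^\top,\qquad A=\begin{bmatrix}J-I&W\\W^\top&J-I\end{bmatrix}.$$
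Then $n=2^{\ell+2}-2$. The diagonal blocks contribute zero to the Gershgorin bound, so $\nu=1+\kappa\sqrt2<2.41$.

On the subspace of vectors that are constant on layers, the eigenvalues of $A$ are $\pm s_0,\dots,\pm s_\ell$. Here the $s_j\ge1-\kappa$ are the singular values of $W$ on the range of $J$. On the orthogonal complement, $A=-I$. Take $r=\ell+1$ and $\hat\lambda=0$. Then $\mathsf{gap}\ge0.01$ and $\hat\rho\le2.41/2.42$, so $\theta(\hat\rho)<0.47$.

Let $y=\sum_j\kappa^{\ell-j}e_j$, $X=(0;y)$ and $S=0$. Since $Wy=e_\ell$, the residual is $E=(e_\ell;0)$, and $\|E\|_\infty=2^{-\ell/2}$. On vectors constant on layers, $V_\perp V_\perp^\top=\frac12(I-\operatorname{sgn}A)$, and $\operatorname{sgn}A$ exchanges the two blocks. The second block of $V_\perp V_\perp^\top X$ is therefore $y/2$, whose entry in layer $0$ is $\kappa^\ell/2$. Inequality (2) thus forces
$$\Gamma\ge0.005\,(\kappa\sqrt2)^\ell.$$
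Since $\log_2(\kappa\sqrt2)>0.485$, this exceeds $n^{0.48}$ for large $\ell$. ∎
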